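# On the rate of convergence of the Newton variant of Rosen's projection method in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**1.** Rosen's method [12] maximizes a function $f$ on a polyhedron in $\mathbb R^m$ by moving along the gradient projected onto the current face. One constraint is released when its multiplier is large compared with this projection. Žáčková [13] used the metric of the Hessian instead of the Euclidean one, so that Newton's direction is projected. For a bounded non-degenerate polyhedron and a negative definite Hessian, she proved convergence when $m\le3$ [13, Theorem 2]. The obstacle is zigzagging: a step may release one constraint and be stopped by another after an arbitrarily short distance.

For the Euclidean metric, Du and Zhang settled the convergence problem in all dimensions, first with a restriction on the threshold of the release test [3] and then without it [4]; see also [5]. Mere convergence for $m>3$ is therefore to be expected. Their theorems are qualitative, however. Luenberger's rate [9] concerns a fixed set of active constraints. The methods of [2], [6], [10] use projections onto a polyhedral set, which Rosen's method avoids. Rinaldi and Zeffiro [11] obtain rates for feasible direction methods when the number of consecutive short steps is known to be bounded, or after modifying the method. We know of no earlier global rate for Rosen's or Žáčková's algorithm in which every step is counted.

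We prove such rates on bounded polyhedra, in every dimension.

* Under the assumptions of [13], the unmodified algorithm of [13] halves the error in every $T$ steps, with $T$ explicit. On a non-degenerate polyhedron, with any continuous positive definite metric and a Lipschitz gradient, it reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ steps. If $f$ is also concave, the error after $n$ steps is $O(1/n)$ (Section 4).
* The same orders hold, with other constants, for every positive threshold. With a suitable release rule they hold on degenerate polyhedra too (Section 5).
* For the Hessian metric under the assumptions of [13] on $f$, releases cease after a number of steps bounded independently of the starting point. With exact line search the convergence is superlinear, and it is quadratic if the Hessian is Lipschitz. Strict complementarity is not needed (Section 6).

Sections 2 and 3 contain the preliminaries. An example in Section 7 shows that the term of $T$ which depends on the shape of the polyhedron cannot be omitted.

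**2.** We shall use the following assumptions.

(A) The set $X=\{x\in\mathbb R^m: a_i^Tx\ge b_i,\ i=1,\dots,k\}$ is bounded and has diameter $D>0$.

(B) The function $f$ is twice continuously differentiable near $X$, and $F(x)=-\nabla^2f(x)$ is positive definite on $X$.

(B′) The function $f$ is continuously differentiable near $X$, and $g=\nabla f$ is Lipschitz on $X$ with constant $\gamma>0$. The metric $F(x)$ is any continuous function on $X$ whose values are symmetric positive definite matrices.

(N) For every $x\in X$ the vectors $a_i$, $i\in J(x)=\{i:a_i^Tx=b_i\}$, are linearly independent.

Let the eigenvalues of all $F(x)$ lie in $[\mu,\Lambda]$, $\mu>0$, and put $\kappa=\Lambda/\mu$. Assumption (B) is a special case of (B′), in which we take $\gamma=\Lambda$. The setting of [13] is (A), (B), (N). Rosen's method corresponds to $F=I$. **Assumptions (A) and (B′) are in force throughout.**

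The Euclidean norm and distance are written $\|\cdot\|$ and $\operatorname{dist}$. The inner product $(v,w)_x=v^TF(x)w$ has norm $\|\cdot\|_x$, distance $\operatorname{dist}_x$ and dual norm $\|a\|_x^*=(a^TF(x)^{-1}a)^{1/2}$. A subscript $n$ on these symbols, or on $F$ and $g$, refers to the point $x_n$.

For a face $S$ of $X$, possibly $X$ itself, let $L(S)$ be the linear subspace parallel to $S$. Let $p_S(x)$ be the $(\cdot,\cdot)_x$-orthogonal projection of $F(x)^{-1}g(x)$ onto $L(S)$. Thus

$$(p_S(x),w)_x=g(x)^Tw\qquad\text{for all }w\in L(S).\tag{1}$$

A direction $v$ is feasible at $x$ if $a_i^Tv\ge0$ for $i\in J(x)$. Put

$$\chi(x)=\max\{g(x)^Tv:\ v\text{ feasible at }x,\ \|v\|\le1\}.$$

The point $x$ is stationary if $\chi(x)=0$, and $\varepsilon$-stationary if $\chi(x)<\varepsilon$. Since $J(x')\subset J(x)$ for $x'$ near $x$, the function $\chi$ is lower semicontinuous.

Every $y\in X$ has a neighbourhood in $X$ whose points $x'$ satisfy

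$$J(x')\subset J(y),\qquad 0.99\|w\|_y\le\|w\|_{x'}\le1.01\|w\|_y\quad\text{for all }w.\tag{2}$$

By Lebesgue's covering lemma we can fix $\delta>0$ with the following property: *for each $x\in X$ there is $y\in X$ such that* (2) *holds for all $x'\in X$ with $\|x'-x\|\le\delta$.*

**3.** Assume (N) for the moment. At $x\in X$, the vectors $\nu_i=F(x)^{-1}a_i/\|a_i\|_x^*$, $i\in J(x)$, are the inward unit normals for $(\cdot,\cdot)_x$. As in [13], let $\eta$ bound the spectral norm of the inverse of their Gram matrix at all boundary points $x$. Then $\eta\ge1$. Put

$$c_0=\tfrac12\eta^{-1/2},\qquad \Theta=m\sqrt{\kappa\eta}.$$

Fix a threshold $c>0$ and a point $x_0\in X$. Given $x_n$, let $S_n$ be the smallest face containing it, put $p_n=p_{S_n}(x_n)$, and write

$$F_n^{-1}g_n=p_n+\sum_{i\in J(x_n)}r_i\nu_i,\qquad \varrho_n=\max\{0,\max_i r_i\}.\tag{3}$$

a) If $p_n=0$ and $\varrho_n=0$, stop.

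b) If $\|p_n\|_n>c\varrho_n$, put $T_n=S_n$.

c) If $\varrho_n>0$ and $\|p_n\|_n\le c\varrho_n$, choose $h_n$ with $r_{h_n}=\varrho_n$. Let $T_n$ be the face on which the constraints in $J(x_n)\setminus\{h_n\}$ are active.

In cases b) and c) put

$$d_n=p_{T_n}(x_n),\qquad s_n=\frac{g_n^Td_n}{\|d_n\|}=\frac{\|d_n\|_n^2}{\|d_n\|},\qquad x_{n+1}=x_n+\ell_n\frac{d_n}{\|d_n\|}.\tag{4}$$

Let $\bar\ell_n$ be the greatest length that keeps $x_{n+1}$ in $X$. The length $\ell_n$ is chosen by one of two rules:

(I) $\ell_n=\min(\bar\ell_n,\ s_n/\gamma)$;

(II) $\ell_n$ maximizes $f(x_{n+1})$ over $[0,\bar\ell_n]$.

Under (B), the choice $c=c_0$ with rule (I) is the algorithm of [13, Section 3]. Rule (II) is proposed in [13, Section 5]. If the algorithm stops at $x_n$, we put $x_j=x_n$ for $j>n$.

A step is called *blocked* if $\ell_n=\bar\ell_n$, and *free* otherwise. It is a *release* if $T_n\ne S_n$.

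The next definition does not require (N). A sequence in $X$ is *admissible with constant* $\theta\in(0,1]$ if it stops exactly when $\chi(x_n)=0$ and each of its steps has these properties:

* $T_n$ is either $S_n$ or a face having $S_n$ as a facet;
* $d_n=p_{T_n}(x_n)$ is a nonzero feasible direction, and $x_{n+1}$ is given by (4) with rule (I) or (II);
* the following two inequalities hold:

$$s_n\ge\theta\chi(x_n),\tag{5}$$

$$\operatorname{dist}(d_n,L(S_n))\ge\theta\|d_n\|\quad\text{if the step is a release}.\tag{6}$$

Inequality (5) is the angle condition of [11]. Inequality (6) says that a face is always left transversally.

**Lemma 1.** *Under* (N), *the algorithm with any $c>0$ generates admissible sequences, with $\theta$ independent of $x_0$. Moreover,*

$$\chi(x_n)\le\sqrt\Lambda\,(\|p_n\|_n+m\varrho_n),\tag{7}$$

*and $h_n\notin J(x_{n+1})$ after a release. If $c=c_0$, then $s_n\ge\chi(x_n)/(3\Theta)$.*

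Proof. For feasible $v$ we have $0\le(\nu_i,v)_n\le\|v\|_n$. There are at most $m$ active constraints, so (3) gives (7).

In case c), let $w$ be the projection of $\nu_{h_n}$ onto $L(T_n)$. Then $d_n=p_n+\varrho_nw$. The vector $w$ is a combination of the normals in which $\nu_{h_n}$ has coefficient 1. Hence it is orthogonal to $L(S_n)$, and $\|w\|_n\ge\eta^{-1/2}$. Since $(\nu_{h_n},d_n)_n=\varrho_n\|w\|_n^2>0$, the direction $d_n$ is feasible and $h_n\notin J(x_{n+1})$. Further,

$$\|d_n\|_n\le(1+c\sqrt\eta)\,\varrho_n\|w\|_n=(1+c\sqrt\eta)\operatorname{dist}_n(d_n,L(S_n)).$$

Passing to the Euclidean norm costs a factor $\sqrt\kappa$ and gives (6).

In both cases b) and c) we have $\|p_n\|_n\le\|d_n\|_n$, $\varrho_n\le\max(c^{-1},\sqrt\eta)\|d_n\|_n$ and $s_n\ge\sqrt\mu\,\|d_n\|_n>0$. By (7),

$$\chi(x_n)\le\sqrt\kappa\,\bigl(1+m\max(c^{-1},\sqrt\eta)\bigr)s_n .$$

This is (5), and for $c=c_0$ the factor is at most $3\Theta$. Finally, $\chi(x_n)=0$ in case a) by (7), while $\chi(x_n)\ge s_n>0$ in the other cases. ∎

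At distance $\ell$ from $x_n$, the derivative of $f$ along $d_n/\|d_n\|$ is at least $s_n-\gamma\ell$. Under either rule, therefore, $\ell_n\ge\min(\bar\ell_n,s_n/\gamma)$, and $f$ increases by at least $\frac12s_n\min(\bar\ell_n,s_n/\gamma)$. Hence

$$f(x_{n+1})-f(x_n)\ge\tfrac12s_n\min(\ell_n,s_n/\gamma),\qquad \ell_n\ge s_n/\gamma\ \text{ for a free step}.\tag{8}$$

The next lemma extends the familiar counting of drop steps in Frank–Wolfe methods (see [8]).

**Lemma 2.** *Consider the steps $j,\dots,l-1$ of an admissible sequence, and let $N\ge1$, $\psi>0$. Suppose that each free step among them increases $f$ by at least $\psi$, and that any $N$ consecutive steps which are all releases increase $f$ by at least $\psi$ in total. Then*

$$l-j<N(m+1)+2N\,\frac{f(x_l)-f(x_j)}{\psi}.$$

Proof. We have $x_{n+1}\in T_n$, so $\dim S_{n+1}\le\dim T_n\le\dim S_n+1$. After a blocked step, $x_{n+1}$ is on the relative boundary of $T_n$, so $\dim S_{n+1}<\dim T_n$.

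Put $\Phi_n=2f(x_n)/\psi-\dim S_n$. A free step increases $\Phi$ by at least 1, and so does a blocked step which is not a release. A blocked release does not decrease $\Phi$, and $N$ consecutive blocked releases increase it by at least 2. Thus any $N$ consecutive steps increase $\Phi$ by at least 1, and

$$\lfloor(l-j)/N\rfloor\le\Phi_l-\Phi_j\le m+2(f(x_l)-f(x_j))/\psi.\qquad∎$$

**4.** It remains to control runs of releases. For the threshold $c_0$, three consecutive releases already force progress, whatever the dimension. Exploiting a small threshold is in the spirit of [3]. Here we need a quantitative statement, valid at all points and in a variable metric.

**Lemma 3.** *Assume* (N) *and $c=c_0$. If the steps $n,n+1,n+2$ are releases, then*

$$\ell_n+\ell_{n+1}\ge\min\Bigl(\delta,\ \frac{\chi(x_n)}{32\,\Theta\gamma}\Bigr).$$

Proof. Take $n=0$ and suppose $\ell_0+\ell_1\le\delta$. Choose $y$ such that (2) holds at $x_0,x_1,x_2$. The algorithm does not depend on the scaling of the constraints, so we may assume $\|a_i\|_y^*=1$ for $i\in J(y)$. Let $A$ have these $a_i$ as its columns, and put

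$$B=(A^TF(y)^{-1}A)^{-1}A^TF(y)^{-1}.$$

Then $BA=I$. Since $A^TF(y)^{-1}A$ is the Gram matrix of the normals at $y$, we also have $\|Bw\|\le\sqrt\eta\,\|w\|_y^*$ for all $w$.

For $j=0,1,2$, equation (3) reads $g_j=F_jp_j+Au^j$. Here $u^j_i=r_i/\|a_i\|_j^*$ for $i\in J(x_j)$, with $r_i$ computed at $x_j$, and $u_i^j=0$ for the other $i\in J(y)$. By (2) and Lemma 1,

$$u^j_{h_j}\ge0.99\varrho_j,\qquad u^j_i\le1.01\varrho_j\ \text{ for all }i,\qquad u^j_{h_{j-1}}=0\ \text{ for }j=1,2.$$

The release test gives

$$\|Bg_j-u^j\|=\|BF_jp_j\|\le1.01\sqrt\eta\,\|p_j\|_j\le0.505\varrho_j.$$

Put $v=Bg_0$ and $\tau=\sqrt{\eta/\mu}\;\gamma(\ell_0+\ell_1)$. By the Lipschitz condition,

$$\|v-u^0\|\le0.505\varrho_0,\qquad\|v-u^j\|\le0.505\varrho_j+\tau\quad(j=1,2).$$

For $j=1,2$ we have $h_j\ne h_{j-1}$. Since $0.505\sqrt{34}<2.95$, the Cauchy–Schwarz inequality yields

$$3v_{h_j}-5v_{h_{j-1}}\ge2.97\varrho_j-\sqrt{34}\,(0.505\varrho_j+\tau)\ge-\sqrt{34}\,\tau .$$

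Adding five times the inequality for $j=1$ to three times that for $j=2$, we get

$$25v_{h_0}-9v_{h_2}\le8\sqrt{34}\,\tau .$$

On the other hand, the functional $v\mapsto25v_{h_0}-9v_{h_2}$ has norm at most $\sqrt{706}$, also when $h_0=h_2$. Comparison with $u^0$ gives

$$25v_{h_0}-9v_{h_2}\ge(24.75-9.09-0.505\sqrt{706})\varrho_0\ge2.24\varrho_0 .$$

Hence $\varrho_0\le21\tau$. Since $\|p_0\|_0\le\varrho_0/2$, inequality (7) gives

$$\chi(x_0)\le\tfrac32m\sqrt\Lambda\,\varrho_0\le32\,\Theta\gamma(\ell_0+\ell_1).\qquad∎$$

Denote the error by $E_n=\max_Xf-f(x_n)$. Under (B), let $x^*$ be the unique maximum point.

**Theorem 1.** *Assume* (A), (B′), (N), *and let $\{x_n\}$ be generated with $c=c_0$ and rule* (I) *or* (II). *Put*

$$C_0=3(m+1),\qquad C_1=36\,\Theta/\delta,\qquad C_2=1152\,\Theta^2\gamma .$$

*If $\varepsilon>0$ and $\chi(x_n)\ge\varepsilon$ for $j\le n<l$, then*

$$l-j<C_0+\bigl(f(x_l)-f(x_j)\bigr)\max\Bigl(\frac{C_1}\varepsilon,\frac{C_2}{\varepsilon^2}\Bigr).\tag{9}$$

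*Furthermore:*

(i) *For each $\varepsilon>0$ there is $n<C_0+E_0\max(C_1/\varepsilon,C_2/\varepsilon^2)$ with $\chi(x_n)<\varepsilon$. Every accumulation point is stationary.*

(ii) *If $f$ is concave, then $E_n\le C/n$ for $n\ge1$, with $C$ independent of $x_0$.*

(iii) *If* (B) *holds and $T=\lceil C_0+\max(C_1D,\,C_2/(2\mu))\rceil$, then for all $n$*

$$E_{n+T}\le\tfrac12E_n,\qquad\|x_n-x^*\|^2\le\frac{2E_0}\mu\,2^{-\lfloor n/T\rfloor}.$$

In particular, Theorem 2 of [13] holds for every $m$, with a global linear rate whose halving time is at most

$$T=\Bigl\lceil3(m+1)+\max\Bigl(36\,m\sqrt{\kappa\eta}\,\frac D\delta,\ 576\,m^2\kappa^2\eta\Bigr)\Bigr\rceil.\tag{10}$$

Proof. For $j\le n<l$ we have $s_n\ge\varepsilon/(3\Theta)$. By (8) and Lemma 3, the hypotheses of Lemma 2 hold with

$$N=3,\qquad\psi=\frac\varepsilon{6\Theta}\min\Bigl(\delta,\frac\varepsilon{32\,\Theta\gamma}\Bigr).$$

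This gives (9). The rest of the proof uses only (9) and admissibility.

(i) The first assertion is (9) with $j=0$. Suppose that an accumulation point is not stationary. Then $\chi\ge\varepsilon>0$ in a ball about it. The increments of $f$ tend to zero, so by (5) and (8) the lengths of the steps starting in this ball tend to zero. The ball therefore contains arbitrarily long runs of consecutive iterates. This contradicts (9), whose right side is bounded.

(ii) Concavity gives $E_n\le D\chi(x_n)$. Suppose $l\ge j$ and $E_l>E_j/2$. Then (9) applies with $\varepsilon=E_j/(2D)$, and $f(x_l)-f(x_j)<E_j/2$. Hence

$$l-j<C_0+\max(C_1D,\ 2C_2D^2/E_j).$$

Since $E_j\le\max_Xf-\min_Xf$, a positive error $E_j$ is halved within $C'/E_j$ steps, with $C'$ independent of $j$ and $x_0$. Let $n_0=0$, and let $n_{i+1}$ be the first index at which the error is at most $E_{n_i}/2$. If $E_n>0$ and $n_i\le n<n_{i+1}$, then

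$$n<\sum_{q\le i}C'/E_{n_q}\le2C'/E_{n_i}\le2C'/E_n .$$

(iii) Under (B),

$$E_n\le\chi(x_n)\|x^*-x_n\|-\tfrac\mu2\|x^*-x_n\|^2\le\chi(x_n)^2/(2\mu).$$

If $E_l>E_j/2$, we can therefore take $\varepsilon=\max(E_j/(2D),\sqrt{\mu E_j})$ in (9), which gives $l-j<T$. Finally, $E_n\ge\frac\mu2\|x_n-x^*\|^2$ because $g(x^*)^T(x_n-x^*)\le0$. ∎

**5.** Lemma 3 relies on the small threshold and on the independence of the normals. We now remove both restrictions, so that in particular $\eta$ need not be known. The argument follows the slope of a linear function as seen from a fixed point. It is akin to the slope arguments of the qualitative theory [4], [5], but it yields a bound on the number of steps.

Let $M$ be the number of nonempty faces of $X$. There is $\zeta>0$ such that

$$\max_{S\in\mathcal S}\operatorname{dist}_x(w,L(S))\ge\zeta\operatorname{dist}_x\Bigl(w,\bigcap_{S\in\mathcal S}L(S)\Bigr)\tag{11}$$

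for all $w$, all $x\in X$ and all nonempty families $\mathcal S$ of faces. Indeed, both expressions are norms on the quotient of $\mathbb R^m$ by the intersection, there are finitely many families, and the norms $\|\cdot\|_x$ are uniformly equivalent.

**Lemma 4.** *Fix one of the inner products $(\cdot,\cdot)_x$, and use it for all norms, distances and projections in this lemma and its proof. Let $P_S$ be the orthogonal projection onto $L(S)$, and let $G\in\mathbb R^m$, $\alpha>0$. Let $S_0,\dots,S_N$ be faces with a common point $y$, and let $x_j\in S_j$. For $j<N$, let $T_j$ be a face containing $S_j\cup S_{j+1}$, and suppose that $x_{j+1}=x_j+t_jd_j$ with $t_j>0$ and*

$$\sigma_j:=\|P_{T_j}G\|>0,\qquad\|d_j-P_{T_j}G\|\le\tfrac14\alpha\sigma_j,\qquad\operatorname{dist}(d_j,L(S_j))\ge\alpha\sigma_j.\tag{12}$$

*Then $N+1\le Q^m$, where $Q=1+8M/(\alpha\zeta)$.*

Proof. Put $L=\bigcap_jL(S_j)$, and let $z_j$ be the component of $x_j-y$ orthogonal to $L$. Then $z_j\in L(S_j)$, and

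$$\operatorname{dist}(z_{j+1},L(S_j))=t_j\operatorname{dist}(d_j,L(S_j))\ge t_j\alpha\sigma_j>0.$$

Thus $z_j\neq0$ for $j\ge1$. Put $u_j=z_j/\|z_j\|$, with $u_0=0$ if $z_0=0$, and put $\varphi_j=\|u_{j+1}-u_j\|$.

We first bound $\sum\varphi_j$. Since $\|z_{j+1}\|u_j\in L(S_j)$, the last display gives $\|z_{j+1}\|\varphi_j\ge t_j\alpha\sigma_j$. Also

$$t_j(d_j,u_{j+1}-u_j)=(z_{j+1}-z_j,u_{j+1}-u_j)=(\|z_j\|+\|z_{j+1}\|)\bigl(1-(u_j,u_{j+1})\bigr)\ge\tfrac12\|z_{j+1}\|\varphi_j^2 .$$

Hence $(d_j,u_{j+1}-u_j)\ge\frac12\alpha\sigma_j\varphi_j$. Both $u_j$ and $u_{j+1}$ lie in $L(T_j)$, so (12) gives

$$(G,u_{j+1}-u_j)=(P_{T_j}G,u_{j+1}-u_j)\ge\tfrac14\alpha\sigma_j\varphi_j\ge0.\tag{13}$$

Fix a face $H$ occurring among the $T_j$, and let $j'$ and $j''$ be its first and last occurrences. Sum (13) from $j'$ to $j''$. Since $u_{j'},u_{j''+1}\in L(H)$, we obtain

$$\tfrac14\alpha\|P_HG\|\sum_{j:\,T_j=H}\varphi_j\le(G,u_{j''+1}-u_{j'})\le2\|P_HG\|.$$

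The factor $\|P_HG\|$ cancels, which makes the bound independent of $G$. Summing over $H$ gives

$$\sum_{j<N}\varphi_j\le8M/\alpha.\tag{14}$$

We now prove $N+1\le Q^e$ by induction on $e=m-\dim L$. If $e=0$, then (12) forces $N=0$. Let $e\ge1$ and $j_0=0$. As long as possible, let $j_{i+1}$ be the least index greater than $j_i$ for which

$$\bigcap_{j_i\le j\le j_{i+1}}L(S_j)=L.$$

Let $j_q$ be the last index obtained. The unit vector $u_{j_{i+1}}$ is orthogonal to $L$. By (11), it is at distance at least $\zeta$ from some $L(S_j)$ with $j_i\le j\le j_{i+1}$, and hence from $u_j$. So (14) gives $q\zeta\le8M/\alpha$, that is, $q+1\le Q$.

The $q+1$ intervals $[j_0,j_1-1],\dots,[j_{q-1},j_q-1],[j_q,N]$ cover all the indices. Each of them either consists of one index, or has an intersection of the spaces $L(S_j)$ strictly larger than $L$. By induction, each contains at most $Q^{e-1}$ indices. ∎

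**Theorem 2.** *Assume only* (A) *and* (B′), *and let $\theta\in(0,1]$. There are positive constants $C_0,C_1,C_2$, depending only on $X$, $F$, $\gamma$ and $\theta$, such that* (9) *and assertions* (i)–(iii) *of Theorem* 1 *hold for every sequence admissible with constant $\theta$. Under* (N), *this covers the algorithm with any threshold $c>0$.*

Proof. Put $\alpha=\theta/(2\sqrt\kappa)$, $N=\lceil Q^m\rceil$ and $R=\min(c_1,c_2\varepsilon)$. The positive constants $c_1\le\delta$ and $c_2\le\theta/\gamma$ are chosen below. Suppose that the steps $n,\dots,n+N-1$ are releases, start at points where $\chi\ge\varepsilon$, and have total length at most $R$.

By (2), the faces $S_n,\dots,S_{n+N}$ have a common point. We verify (12) for $(\cdot,\cdot)_n$ and $G=F_n^{-1}g_n$. Let $n\le j<n+N$ and $w=d_j-P_{T_j}G\in L(T_j)$. By (1),

$$\|w\|_n^2=w^T(F_n-F_j)d_j+w^T(g_j-g_n).$$

Here $\|g_j-g_n\|\le\gamma c_2\varepsilon$ and $\theta\varepsilon\le s_j\le\Lambda\|d_j\|$. Consequently

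$$\|w\|_n\le\mu^{-1}\bigl(\|F_n-F_j\|+\gamma\Lambda c_2/\theta\bigr)\|d_j\|_n\le\tfrac18\alpha\|d_j\|_n,$$

provided $c_1,c_2$ are small enough. By the uniform continuity of $F$, they can be chosen independently of the sequence and of $\varepsilon$.

It follows that $\frac12\|d_j\|_n\le\sigma_j\le2\|d_j\|_n$, and so $\|w\|_n\le\frac14\alpha\sigma_j$. By (6),

$$\operatorname{dist}_n(d_j,L(S_j))\ge2\alpha\|d_j\|_n\ge\alpha\sigma_j.$$

Lemma 4 now gives $N+1\le Q^m$, a contradiction.

Thus any $N$ such releases have total length greater than $R$. By (5) and (8), Lemma 2 applies with $\psi=\frac12\theta\varepsilon R$. This proves (9) with

$$C_0=N(m+1),\qquad C_1=\frac{4N}{\theta c_1},\qquad C_2=\frac{4N}{\theta c_2}.$$

Assertions (i)–(iii) follow as before. ∎

On a degenerate polyhedron, admissible sequences can be generated without perturbing the constraints. For each face $H$ having $S_n$ as a facet, let $v_H\in L(H)$ be the Euclidean unit normal to $L(S_n)$ that points into $H$. Let $w_H$ be the component of $v_H$ that is $(\cdot,\cdot)_n$-orthogonal to $L(S_n)$. Use rules a)–c) with

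$$\varrho_n=\max\Bigl\{0,\ \max_H\frac{g_n^Tw_H}{\|w_H\|_n}\Bigr\},$$

taking a maximizing face $H$ as $T_n$ in case c). This may require the examination of many faces.

In a release, $d_n=p_n+\varrho_nw_H/\|w_H\|_n$ is feasible, and $\|d_n\|_n\le(1+c)\operatorname{dist}_n(d_n,L(S_n))$. This gives (6).

The cone of feasible directions is the Euclidean orthogonal sum of $L(S_n)$ and the pointed cone generated by the $v_H$. A feasible $v$ with $\|v\|\le1$ therefore equals $\sum\lambda_Hv_H$ modulo $L(S_n)$, where $\lambda_H\ge0$ and $\sum\lambda_H\le K_X$ for a constant $K_X$ depending only on $X$. Then $v-\sum\lambda_Hw_H$ is the $(\cdot,\cdot)_n$-projection of $v$ onto $L(S_n)$, and $\|w_H\|_n\le\sqrt\Lambda$. Hence (7) holds with $K_X$ in place of $m$. Since $\|p_n\|_n\le\|d_n\|_n$ and $\varrho_n\le\max(1,c^{-1})\|d_n\|_n$, inequality (5) and the stopping condition follow as in Lemma 1.

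**6.** We return to Newton's metric. Put $e_n=\|x_n-x^*\|$ and

$$\omega(t)=\max\{\|F(x)-F(x')\|:\ x,x'\in X,\ \|x-x'\|\le t\}.$$

**Theorem 3.** *Assume* (A) *and* (B), *and let $\theta\in(0,1]$. There is an integer $n_0$ such that every sequence admissible with constant $\theta$, whatever its starting point, has the following properties.*

(i) *No step with $n\ge n_0$ is a release, and at most $m$ of these steps are blocked.*

(ii) *For each free step with $n\ge n_0$,*

$$e_{n+1}\le\Bigl(1-\frac1\kappa+\frac{\omega(e_n)}\mu\Bigr)e_n\ \text{ under rule (I)},\qquad e_{n+1}\le\frac3\mu\,\omega(2\kappa e_n)\,e_n\ \text{ under rule (II)}.$$

*Thus rule* (II) *gives finite termination or Q-superlinear convergence.*

(iii) *If $F$ is Lipschitz on $X$ and rule* (II) *is used, the convergence is finite or Q-quadratic. Moreover, there is $n_1$, independent of $x_0$, such that $E_n\le2^{-2^{\,n-n_1}}$ for $n\ge n_1$.*

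Proof. Put $g^*=g(x^*)$. The linear function $g^{*T}x$ is maximized on $X$ at $x^*$, so

$$S^*=\{x\in X:g^{*T}(x-x^*)=0\}$$

is a face. Its role in identifying active constraints is due to Burke and Moré [1]. We show that statements 1–3 below hold whenever $e_n$ is smaller than a positive constant independent of the sequence. We may assume $x^*\in S_n$ and $\omega(e_n)/\mu<\theta/2$.

*1. There is a constant $\varepsilon_0>0$ such that $\chi(x_n)\ge\varepsilon_0$ if $x_n\notin S^*$.* In this case $x_n-x^*\in L(S_n)$ and $g^{*T}(x_n-x^*)\ne0$. So the Euclidean projection of $g^*$ onto $L(S_n)$ is nonzero. There are finitely many faces, so its norm is at least some constant $2\varepsilon_0>0$. All directions in $L(S_n)$ are feasible, whence $\chi(x_n)\ge2\varepsilon_0-\gamma e_n\ge\varepsilon_0$ for small $e_n$.

*2. If $T_n\subset S^*$, then*

$$\|d_n-(x^*-x_n)\|\le\omega(e_n)e_n/\mu.\tag{15}$$

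Indeed, $g_n=g^*+\bar F(x^*-x_n)$, where $\bar F$ is the mean of $F$ on the segment from $x_n$ to $x^*$. The vector $w=d_n-(x^*-x_n)$ lies in $L(T_n)$, so $g^{*T}w=0$. By (1), $\|w\|_n^2=w^T(\bar F-F_n)(x^*-x_n)$, which gives (15).

*3. If $x_n\in S^*$, the step $n$ is not a release.* Suppose it is; then $e_n>0$. Note that $S_n\subset S^*$. If $T_n\subset S^*$, then (15) gives

$$\operatorname{dist}(d_n,L(S_n))<\tfrac12\theta e_n\le\theta\|d_n\|,$$

contrary to (6).

If $T_n\not\subset S^*$, let $v\in L(T_n)$ be the Euclidean unit normal to $L(S_n)$ pointing into $T_n$. The function $g^{*T}(x-x^*)$ vanishes on $S_n$, is nonpositive on $T_n$, and does not vanish identically there. Hence $g^{*T}v<0$. There are finitely many pairs of faces, so $g^{*T}v\le-\beta$ for a constant $\beta>0$. By feasibility and (6), $d_n$ equals $\lambda v$ modulo $L(S_n)$, with $\lambda\ge\theta\|d_n\|$. Therefore

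$$g_n^Td_n\le(-\beta\theta+\gamma e_n)\|d_n\|<0$$

for small $e_n$, contrary to (4). This proves statement 3.

By Theorem 2, $e_n\to0$ uniformly over all the sequences considered. So statements 1–3 apply from some common index $n'$ on. By (9) with $\varepsilon=\varepsilon_0$, there is a common $n_0$ such that $x_n\in S^*$ for some $n\in[n',n_0]$. By statement 3 and induction, all later iterates lie in $S^*$ and no further release occurs. From then on $\dim S_n$ does not increase, and each blocked step lowers it. This proves (i).

Now let the step $n\ge n_0$ be free, and write $x_{n+1}=x_n+td_n$. Under rule (I), $t=\|d_n\|_n^2/(\gamma\|d_n\|^2)\in[1/\kappa,1]$. The first estimate in (ii) follows from (15) and

$$x^*-x_{n+1}=(1-t)(x^*-x_n)+t(x^*-x_n-d_n).$$

Under rule (II), $g_{n+1}^Td_n=0$. Hence $t=d_n^TF_nd_n/d_n^T\tilde Fd_n\le\kappa$, where $\tilde F$ is the mean of $F$ along the step. Since $\|d_n\|\le2e_n$ by (15), we get $|1-t|\le\omega(2\kappa e_n)/\mu$. The second estimate follows from (15) and

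$$x^*-x_{n+1}=(x^*-x_n-d_n)+(1-t)d_n .$$

If $F$ is Lipschitz, then $\omega(t)=O(t)$ and this estimate is quadratic. On $S^*$ we have $\frac\mu2e_n^2\le E_n\le\frac\gamma2e_n^2$. So free steps with $n\ge n_0$ satisfy $E_{n+1}\le CE_n^2$ for a constant $C\ge1$. By Theorem 2 there is a common $n''\ge n_0$ with $CE_{n''}\le\frac12$. All but at most $m$ of the later steps are free, and no step increases the error. This gives (iii) with $n_1=n''+m$. ∎

**7.** Apart from the ratio $D/\delta$, the halving time (10) is polynomial in $m$, $\kappa$ and $\eta$. An adaptation of the Klee–Minty cube [7] shows that no polynomial in $m,k,\kappa,\eta$ alone can bound the halving time.

**Example.** Let $m\ge2$ and $\beta=1+1/m$. Write $x=(\xi_1,\dots,\xi_m)$ and $\xi_0=0$. For a large constant $K$, maximize

$$f(x)=K\xi_m-\tfrac12\|x\|^2\quad\text{subject to}\quad\beta\xi_{i-1}\le\xi_i\le6^i-\beta\xi_{i-1},\quad i=1,\dots,m .$$

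Here $k=2m$, $F=I$ and $\kappa=\gamma=1$. On $X$ we have $0\le\xi_i\le6^i$ and $\beta\xi_{i-1}\le6^i/3$, so the two constraints with index $i$ are never active together. The vertices correspond to sign vectors, with $\sigma_i=1$ if the lower constraint is active and $\sigma_i=-1$ if the upper one is.

The active normals at a vertex are given by $a_i^Tx=\sigma_i\xi_i-\beta\xi_{i-1}$. They form a bidiagonal matrix whose inverse has entries of modulus at most $\beta^{m-1}<3$. Since $\|a_i\|^2\le5$, assumption (N) holds and we may take $\eta=45m^2$.

At a vertex, $p_n=0$, and solving (3) gives

$$r_i=K\|a_i\|\beta^{m-i}\pi_i+O(1)\quad(K\to\infty),\qquad\pi_i=\sigma_i\sigma_{i+1}\cdots\sigma_m .$$

Take $K$ large. If some $\pi_i=1$, the step is a release, whatever the threshold. Its slope is $s_n=\|d_n\|\ge\varrho_n/\sqrt\eta>D$. Under either rule, the step therefore ends at the adjacent vertex and reverses $\sigma_{h_n}$. The norms $\|a_i\|$ are equal for $i\ge2$. So if $h_n\ge2$, then $h_n$ is the least index $i\ge2$ with $\pi_i=1$.

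Start from $x_0=0$, where all signs are positive, and consider the integer

$$Z=\sum_{i\ge2,\ \pi_i=1}2^{i-2}.$$

Initially $Z=2^{m-1}-1$. Reversing $\sigma_h$ reverses exactly $\pi_1,\dots,\pi_h$. Hence a step with $h_n=1$ leaves $Z$ unchanged, and any other step lowers it by exactly 1. For $n<2^{m-2}$ we thus have $Z\ge2^{m-2}$, so that $\sigma_m=1$ and $f(x_n)\le K6^m/3$. On the other hand, $f(x_0)=0$ and $\max_Xf=K6^m+O(1)$. For large $K$ it follows that

$$E_n>\tfrac12E_0\qquad\text{for all }n<2^{m-2}.$$

## Summary

Žáčková proved that the Newton variant of Rosen's projection method converges in dimensions up to three, for a $C^2$ function with negative definite Hessian on a bounded non-degenerate polyhedron. Under the same assumptions we obtain an explicit global linear rate in every dimension, counting all steps. The active set eventually stops changing. With exact line search the convergence is superlinear, and it is quadratic for a Lipschitz Hessian, without strict complementarity.

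For a Lipschitz gradient and any continuous positive definite metric, including Rosen's, an $\varepsilon$-stationary point is reached in $O(\varepsilon^{-2})$ steps, and the error is $O(1/n)$ if the function is concave. These orders persist for every positive release threshold and, with a modified release rule, on bounded degenerate polyhedra.
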